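# Optimal Total Complexity for Norm Minimization in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-minimization algorithm for convex vector optimization with $q$ objectives reaches accuracy $\varepsilon$ after $O(\varepsilon^{-(q-1)/2})$ cuts. Its cost, however, is one convex program for each vertex that it ever creates. We show that this cost can be far larger when $q\ge4$. For every $\ell_p$ norm with $1<p<\infty$, there are linear problems on which the algorithm solves $\Omega(\varepsilon^{-\theta(q)})$ programs, where $\theta(q)=\max\{q-2,(\lfloor q^2/4\rfloor-1)/2\}$. We then prove that moving each cut outward by a suitable random amount removes this loss completely. The expected number of vertices created in the entire run becomes $O(\varepsilon^{-(q-1)/2})$, for every norm and without smoothness assumptions. This order is optimal, and vertex enumeration costs only a logarithmic factor more. The proof rests on a bound for the number of near-incidences between support points and cuts, obtained from an $L^2$ estimate for the Laplace transform on a convex cone.

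## 1 Introduction

An outer approximation algorithm for a convex vector optimization problem (CVOP) encloses a compact slice $A\subset\mathbb R^q$ of the upper image in polytopes $P_0\supseteq P_1\supseteq\cdots$. The norm-minimization algorithm of Ararat, Ulus and Umer [4, 5] computes the distance to $A$ from every vertex of $P_k$. It then removes a farthest vertex with a supporting halfspace. The Hausdorff error satisfies $\delta_H(P_k,A)=O(k^{2/(1-q)})$ in the Euclidean norm [5]. Alshahrani obtained this rate for all $\ell_p$ norms with $1<p<\infty$ [1] and for inner-product norms [2].

These results count cuts. The running time is dominated by the distance computations [3], each of which is a convex program over the feasible set of the CVOP. Even with caching, the algorithm solves
$$
T(\varepsilon)=\bigl|\operatorname{ext}P_0\cup\dots\cup\operatorname{ext}P_{k(\varepsilon)}\bigr|
$$
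such programs, where $k(\varepsilon)$ is the first index with error at most $\varepsilon$. A polytope with $k$ facets can have on the order of $k^{\lfloor q/2\rfloor}$ vertices. The known rates therefore leave open whether the method is efficient.

We show that with supporting cuts the worst-case exponent of $T(\varepsilon)$ is quadratic in $q$ (Theorem 7). Changing one line of the algorithm gives the best possible order.

*Main result* (Theorem 6). *Move the $k$-th cut away from $A$ by $\delta_H(P_k,A)/(2+E_k)$, where the $E_k$ are independent standard exponential variables. Then $\mathbb E\,T(\varepsilon)=O(\varepsilon^{-(q-1)/2})$ for every $q\ge2$, every norm and every slice $A$.*

Thus the rate $O(k^{2/(1-q)})$ holds in expectation when $k$ counts the convex programs solved.

### 1.1 Related Work

Outer approximation in objective space goes back to Benson [6]; see [7] for convex problems. Dörfler et al. [8] save scalarizations by comparing vertices with an inner approximation, but still enumerate the vertices. Rates in the number of cuts come from the theory of Kamenev and Lotov [9]. For inner approximation of $C^2$ bodies with positive curvature, Efremov and Kamenev [10] showed that adaptive methods have the optimal order of both vertices and facets. Slices of upper images always have flat parts and edges, so they lie outside that class.

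For general convex bodies, even the existence of one $\varepsilon$-approximation with $O(\varepsilon^{-(q-1)/2})$ faces of all dimensions was long open. Arya, da Fonseca and Mount [11] proved it up to logarithms, and Arya et al. [12] removed the logarithms. They place Macbeath regions of the given body in layers chosen for the given $\varepsilon$. Theorem 6 obtains the same bound for all polytopes of an adaptive run together, and the algorithm accesses the body only through projections. Our random offsets play the role of their layers. Our cell-by-cell count is in the spirit of the witness–collector method [13] that they use.

Exponential perturbations of right-hand sides appear in [14], and our use of memorylessness follows Miller, Peng and Xu [15]. Lemma 2 applies the contour rotation from the Fejér–Riesz proof of Hilbert's inequality [16, Chapter IX]; related inequalities on homogeneous cones are studied in [17]. The lower bound builds on deformed products of polygons [18]. Large intermediate polytopes are known in incremental convex hull computation [19], and Erickson [20] constructed large regular triangulations of well-spread points. Here the farthest-vertex rule must itself select the cuts, all before the error falls to $\varepsilon$.

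### 1.2 Contributions

1. We prove an optimal bound on the total number of vertices and scalarizations under random cuts (Theorem 6). The remaining arithmetic is larger by at most a logarithmic factor (Proposition 8).
2. We prove that the original algorithm is suboptimal for every $q\ge4$ and $p\in(1,\infty)$. Its worst-case exponent lies between $q^2/8-O(1)$ and $q^2/4$ (Theorem 7).
3. We bound the number of near-incidences between separated support points and separated normals of an arbitrary convex body (Lemma 4).

### 1.3 Organization

Section 2 fixes the setting, and Section 3 proves the geometric lemmas. Section 4 states both theorems and proves the upper bounds. Section 5 treats the implementation. Section 6 constructs the hard instances, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Convex Vector Optimization

The problem is to minimize $\Gamma(x)$ over $x\in X$ with respect to the order $\le_C$. Its upper image is $\Gamma(X)+C$, and $A$ is a compact convex slice of this set that contains $\Gamma(X)$, as in [5].

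**Assumption 1 (Standing hypotheses).**

- (a) $q\ge2$, and $C\subset\mathbb R^q$ is a solid pointed polyhedral cone. The set $X$ is compact and convex with nonempty interior, and $\Gamma$ is continuous and $C$-convex.
- (b) $\|\cdot\|$ is a norm on $\mathbb R^q$ with unit ball $B$ and dual norm $\|\cdot\|_*$.
- (c) $P_0$ is a polytope with $I$ facets, and $B\subseteq A\subseteq P_0\subseteq RB$.

Since $A$ has interior points, (c) can be arranged by translation and scaling. In Sections 2–5, the notation $\lesssim$ hides factors that depend only on $q,R,I$ and on any parameters declared fixed.

Let $h_A$ be the support function of $A$. A *scalarization* at $v$ returns $d(v)=\min_{y\in A}\|y-v\|$, a nearest point $y^v$, and $x^v\in X$ with $\Gamma(x^v)\le_Cy^v$. If $v\notin A$, its dual solution gives an outer normal $w^v$ with
$$
\|w^v\|_*=1,\qquad \langle w^v,v\rangle-h_A(w^v)=d(v).
$$

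### 2.2 Cutting Sequences

**Definition 1 (Exact and random cuts).** At step $k$, a vertex $v^k\notin A$ of $P_k$ is selected. Put $h_k=d(v^k)$, $w^k=w^{v^k}$ and $g_k(y)=\langle w^k,y\rangle-h_A(w^k)$, and let
$$
P_{k+1}=P_k\cap\{y:g_k(y)\le r_k\}.
$$
The cuts are *exact* if $r_k=0$. They are *random* if $r_k=h_k/Z_k$, where $Z_k-2$ is standard exponential and independent of the past. The vertex $v^k$ and its normal are measurable functions of the past.

In both cases $0\le r_k\le h_k/2$, so $A\subseteq P_{k+1}$ and $v^k\notin P_{k+1}$. Also $g_k(y)\le d(y)$ for all $y$.

The *farthest-vertex rule* selects a vertex maximizing $d$. Then $h_k=\delta_H(P_k,A)$, which is nonincreasing in $k$. With exact cuts this is the algorithm of [1, 5].

The numbers $R(3/4)^l$, $l\ge0$, are called *scales*. Step $k$ *has scale* $h$ if $\frac34h<h_k\le h$.

### 2.3 Polar Geometry

Let $A^\circ$ be the polar body of $A$, and let $s(y,u)=1-\langle y,u\rangle$. This function is nonnegative on $A\times A^\circ$, and it is a rescaled form of the hyperplane distance in [1]. We represent the $k$-th normal by
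$$
u_k=w^k/h_A(w^k)\in\operatorname{bd}A^\circ .
$$
Then $g_k=-h_A(w^k)\,s(\cdot,u_k)$ and $1/R\le\|u_k\|_*\le1$.

For $h>0$, define a metric of Thompson type on $A$ by
$$
\rho_h(y,y')=\max_{u\in A^\circ}\Bigl|\log\frac{s(y,u)+h}{s(y',u)+h}\Bigr| .
$$
Exchanging $A$ and $A^\circ$ defines $\rho_h^\circ$ on $A^\circ$. Both metrics are nonincreasing in $h$. A set is *$\lambda$-separated* if its distinct points have distance at least $\lambda$.

For $z\in\operatorname{int}A$, put
$$
D(z)=(A-z)\cap(z-A),\qquad \Phi(z)=\int_{A^\circ}s(z,u)^{-(q+1)}\,du .
$$
The following facts are standard.

**Proposition 1 (Macbeath regions).** *Let $0<\vartheta\le\frac12$ and $M=z+\vartheta D(z)$.*

1. *If $z'\in M$ and $u\in A^\circ$, then $|s(z',u)-s(z,u)|\le\vartheta\,s(z,u)$.*
2. *$\int_M\Phi\ge c_q\vartheta^q$, where $c_q>0$ depends only on $q$.*

*The same statements hold for $A^\circ$ and the corresponding function $\Phi^\circ$.*

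*Proof.* If $z\pm\xi\in A$, then $|\langle\xi,u\rangle|\le s(z,u)$. This gives (1).

The map $u\mapsto u/s(z,u)$ takes $A^\circ$ onto $Q=(A-z)^\circ$ and has Jacobian $s(z,u)^{-(q+1)}$. Hence $\Phi(z)=\operatorname{vol}Q$. We have $D(z)^\circ=\operatorname{conv}(Q\cup-Q)\subseteq Q-Q$, and the Rogers–Shephard inequality gives $\operatorname{vol}(Q-Q)\le4^q\operatorname{vol}Q$. By John's theorem, $\operatorname{vol}D(z)\operatorname{vol}D(z)^\circ$ is bounded below in terms of $q$; see [21] for both results. So $\Phi(z)\operatorname{vol}D(z)$ is bounded below as well. Finally, (1) gives $\Phi\ge(2/3)^{q+1}\Phi(z)$ on $M$. ∎

## 3 Geometric Lemmas

Many cuts can pass close to one point of $A$, as they do at the apex of a cone. We show that the number of such near-incidences, summed over a separated set of points, is still $O(h^{-(q-1)/2})$ at scale $h$.

**Lemma 2 (Laplace transform on a cone).** *Let $K\subset\mathbb R^n$ be a closed, solid, pointed convex cone with dual cone $K^+$. For $f\in L^2(K)$, put $F(\zeta)=\int_Ke^{-\langle\xi,\zeta\rangle}f(\xi)\,d\xi$. Then*
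$$
\|F\|_{L^2(K^+)}\le(2\pi)^{n/2}\|f\|_{L^2(K)} .
$$

*Proof.* It suffices to treat real $f$. First let $f\in C_c^\infty(\operatorname{int}K)$, so that $F$ is entire. Fix a Euclidean unit vector $\omega\in K^+$. Integration by parts in the direction $\omega$ shows that $F(t\omega)$ decays faster than every power of $|t|$, uniformly on $\operatorname{Re}t\ge0$. Cauchy's theorem in the first quadrant gives
$$
\int_0^\infty F(t\omega)^2t^{n-1}dt=\mathrm i^n\int_0^\infty F(\mathrm it\omega)^2t^{n-1}dt\le\int_0^\infty|F(\mathrm it\omega)|^2t^{n-1}dt .
$$
Integrating over $\omega$ and applying Plancherel's theorem proves the claim for such $f$.

A general $f$ is an $L^2$ limit of such functions. Their transforms converge pointwise on $\operatorname{int}K^+$, because $e^{-\langle\cdot,\zeta\rangle}\in L^2(K)$ there. Fatou's lemma completes the proof. ∎

**Lemma 3 (Cap estimate).** *For $t>0$ and nonnegative $f\in L^2(A)$, $g\in L^2(A^\circ)$,*
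$$
\iint_{s(z,u)\le t}f(z)g(u)\,dz\,du\lesssim t^{(q+1)/2}\|f\|_{L^2}\|g\|_{L^2}. \tag{1}
$$
*Consequently, for $0<b<1$,*
$$
\|\Phi\|_{L^2((1-b)A)}\lesssim b^{-q/2},\qquad\|\Phi^\circ\|_{L^2((1-b)A^\circ)}\lesssim b^{-q/2}, \tag{2}
$$
*where coordinates are scaled so that $\operatorname{vol}B=1$.*

*Proof.* The cone $K=\{(\tau,\tau z):\tau\ge0,\ z\in A\}$ has dual $\{(\tau',-\tau'u):\tau'\ge0,\ u\in A^\circ\}$. The pairing is $\tau\tau's(z,u)$, and Lebesgue measure on $K$ is $\tau^q\,d\tau\,dz$.

Apply Lemma 2 to $f(z)\mathbf 1[\tau\le t^{-1/2}]$, and pair the transform with $g(u)\mathbf 1[\tau'\le t^{-1/2}]$. The exponential kernel is at least $e^{-1}$ where $s\le t$. With $m=t^{-(q+1)/2}/(q+1)$, we obtain
$$
e^{-1}m^2\iint_{s\le t}fg\le(2\pi)^{(q+1)/2}\,m\,\|f\|_{L^2}\|g\|_{L^2},
$$
which is (1).

For $z\in(1-b)A$ we have $s(z,\cdot)\ge b$ on $A^\circ$. Hence
$$
\Phi(z)=(q+1)\int_b^\infty t^{-q-2}V_t(z)\,dt,\qquad V_t(z)=\operatorname{vol}\{u\in A^\circ:s(z,u)\le t\}.
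$$
Every $u$ counted by $V_t(z)$ lies in the shell $\{u\in A^\circ:h_A(u)\ge1-t\}$. This shell has volume at most $qt\operatorname{vol}A^\circ\lesssim t$, since $A^\circ\subseteq B^\circ$ and $\operatorname{vol}B^\circ\lesssim1$ by John's theorem. Taking $g$ in (1) to be the indicator of the shell gives $\|V_t\|_{L^2(A)}\lesssim t^{(q+2)/2}$. Minkowski's integral inequality now yields the first bound in (2). The second is symmetric, using $\operatorname{vol}A\le R^q$. ∎

**Lemma 4 (Incidence bound).** *Fix $\lambda,\beta>0$, and let $0<h\le R$. Let $Y\subset\operatorname{bd}A$ be $\lambda$-separated for $\rho_h$. For each $y\in Y$, let $W_y\subset\operatorname{bd}A^\circ$ be $\lambda$-separated for $\rho_h^\circ$, with $s(y,u)\le\beta h$ for all $u\in W_y$. Then*
$$
\sum_{y\in Y}|W_y|\lesssim h^{-(q-1)/2}.
$$
*In particular, every $\lambda$-separated subset of $\operatorname{bd}A$ or $\operatorname{bd}A^\circ$ has $\lesssim h^{-(q-1)/2}$ points.*

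*Proof.* The statement is invariant under linear changes of coordinates, so assume $\operatorname{vol}B=1$. Choose $\vartheta\le\frac12$ with $\log\frac{1+\vartheta}{1-\vartheta}<\lambda$. For $y\in Y$, put $\bar y=y/(1+h)$ and $M_y=\bar y+\vartheta D(\bar y)$. Define $\bar u$ and $M_u^\circ\subset A^\circ$ in the same way. Note that
$$
s(\bar y,u)=\frac{s(y,u)+h}{1+h}.
$$
Proposition 1(1) has three consequences.

- If $M_y$ meets $M_{y'}$, then $\rho_h(y,y')<\lambda$, and likewise in $A^\circ$. So the sets $M_y\times M_u^\circ$ with $y\in Y$ and $u\in W_y$ are pairwise disjoint.
- These sets lie in $(1-b)A\times(1-b)A^\circ$, where $b=h/(2+2h)\gtrsim h$.
- On $M_y\times M_u^\circ$ we have $s\le\frac94s(\bar y,\bar u)\le\frac94(\beta+2)h$.

By Proposition 1(2), the integral of $\Phi(z)\Phi^\circ(u)$ over each of these sets is $\gtrsim1$. By (1) and (2), its integral over their union is $\lesssim h^{(q+1)/2}h^{-q/2}h^{-q/2}$. This proves the bound.

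For the last assertion, let each $W_y$ consist of one supporting normal at $y$. The argument is symmetric in $A$ and $A^\circ$. ∎

**Lemma 5 (Separation of cuts).** *Let $\beta_0=1/(24R^2)$ and $\lambda_0=\log(1+\beta_0)$. For exact or random cuts and any selection rule, two steps $i<j$ of the same scale $h$ satisfy $\rho_h^\circ(u_i,u_j)\ge\lambda_0$.*

*Proof.* Suppose not. Then
$$
|\langle y,u_j-u_i\rangle|\le\beta_0\,(s(y,u_j)+h)\qquad\text{for all }y\in A .
$$
Taking $y\in B$ gives $\|u_j-u_i\|_*\le\beta_0(2+h)\le3R\beta_0$. Next take $y=v^j/(1+h)$. This point lies in $A$ because $v^j\in A+hB$, and it satisfies $s(y,u_j)\le h$. Hence
$$
\langle v^j,u_j-u_i\rangle\le2\beta_0h(1+h)\le4R\beta_0h .
$$
On the other hand, $g_j(v^j)>\frac34h$ and $g_i(v^j)\le r_i\le\frac12h$. Therefore
$$
\langle v^j,u_j-u_i\rangle\ge\tfrac34h\|u_j\|_*-\tfrac12h\|u_i\|_*\ge h\Bigl(\frac1{4R}-\frac32R\beta_0\Bigr).
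$$
The two estimates force $\beta_0\ge1/(22R^2)$, a contradiction. ∎

## 4 Main Results

**Theorem 6 (Optimal total complexity).** *Let Assumption 1 hold, let $0<\varepsilon\le R$, and fix $n\ge1$. With random cuts and the farthest-vertex rule, we always have $k(\varepsilon)\le\Lambda\varepsilon^{-(q-1)/2}$, and*
$$
\bigl(\mathbb E\,T(\varepsilon)^n\bigr)^{1/n}\le\Lambda\,\varepsilon^{-(q-1)/2}.
$$
*The constant $\Lambda$ depends only on $q,R,I$ and $n$.*

*Proof.* We write $\|\cdot\|_{L^n}$ for the $L^n$ norm of a random variable.

*Step 1: Reduction to one scale.* By Lemmas 4 and 5, there are $\lesssim h^{-(q-1)/2}$ steps of scale $h$. Summing over the scales $h>\varepsilon$ bounds $k(\varepsilon)$.

For a scale $h$, let $\mathcal V_h$ be the set of points $v$ for which some step $k$ satisfies
$$
v\in\operatorname{ext}P_{k+1},\qquad g_k(v)=r_k,\qquad d(v)\le h,\qquad h_i>\tfrac34h\ \text{ for all }i\le k .
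$$
Take the first such $k$. The steps $i\le k$ with $g_i(v)=r_i$ are called the *cuts through $v$*.

Under the farthest-vertex rule, every vertex created by a step of scale $h$ belongs to $\mathcal V_h$. Since $P_0$ has at most $I^q$ vertices, it suffices to prove
$$
\bigl\|\,|\mathcal V_h|\,\bigr\|_{L^n}\lesssim h^{-(q-1)/2}. \tag{3}
$$
The proof of (3) works for any selection rule.

*Step 2: Deterministic cells.* Fix a maximal $1$-separated set $Y\subset\operatorname{bd}A$ for $\rho_h$. For $y\in Y$, put
$$
\Omega_y=\{y'\in\operatorname{bd}A:\rho_h(y,y')\le1\}+hB,\qquad \Sigma_y=\{u\in\operatorname{bd}A^\circ:s(y,u)\le5h\}.
$$
Points of $\mathcal V_h$ lie outside $A$ and within distance $h$ of it, so the cells $\Omega_y$ cover $\mathcal V_h$. Let $\mu_y\ge1$ be the largest size of a subset of $\Sigma_y$ that is $\lambda_0$-separated for $\rho_h^\circ$. Lemma 4 gives
$$
\sum_{y\in Y}\mu_y\lesssim h^{-(q-1)/2}. \tag{4}
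$$

Fix $y\in Y$. Call step $i$ *near* if $u_i\in\Sigma_y$ and $h_i>\frac34h$. This is decided before $Z_i$ is drawn.

Every cut $i$ through a point $v\in\mathcal V_h\cap\Omega_y$ is near. Indeed, choose $y'\in\operatorname{bd}A$ with $\rho_h(y,y')\le1$ and $\|v-y'\|\le h$. Since $s(v,u_i)<0$, we have $s(y',u_i)\le h$, and so $s(y,u_i)\le(2e-1)h\le5h$.

Similarly, $-h\le s(x,u)\le17h$ for all $x\in\Omega_y$ and $u\in\Sigma_y$. Thus $\Omega_y$ has diameter at most $18h$ in the seminorm $|x|_y=\max_{u\in\Sigma_y}|\langle x,u\rangle|$.

*Step 3: Vertices on cuts with bounded $Z_i$.* For $L\ge2$, let $N_L$ count the points $v\in\mathcal V_h\cap\Omega_y$ such that $Z_i\le L$ for every cut $i$ through $v$. We claim that
$$
\|N_L\|_{L^{2n}}\lesssim L^{2q}. \tag{5}
$$
Put $\tau=h/(8L^2)$, and fix a $(\tau/R)$-net of $\Omega_y$ for $|\cdot|_y$ with $\lesssim L^{2q}$ points. Assign each $v$ to a net point $z$ within distance $\tau/R$. Then $|g_i(v)-g_i(z)|\le\tau$ for every near step $i$.

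Fix $z$. Call step $i$ a *trial* if it is near and $g_i(z)+\tau\ge h_i/L$. This too is decided before $Z_i$ is drawn. A trial is a *hit* if $r_i\le g_i(z)+\tau$, and a *deep hit* if $r_i<g_i(z)-\tau$.

For a trial we have $\tau\le h_i/(6L^2)$, and hence $g_i(z)-\tau\ge h_i/(2L)$. The values that $Z_i$ must exceed for a deep hit and for a hit therefore differ by
$$
\frac{h_i}{g_i(z)-\tau}-\frac{h_i}{g_i(z)+\tau}\le2\tau h_i\cdot\frac{2L^2}{h_i^2}\le1 .
$$
Since $\mathbb P(Z_i>t)=\min\{1,e^{2-t}\}$, conditionally on the past a deep hit has at least $e^{-1}$ times the probability of a hit.

Let $G$ be the number of hits before the first deep hit, or the total number of hits if none is deep. Summing over the step at which the $j$-th hit occurs gives
$$
\mathbb P(G\ge j)\le(1-e^{-1})\,\mathbb P(G\ge j-1).
$$
So $G$ has a geometric tail.

Now let $v$ be counted by $N_L$ and assigned to $z$, with $k$ as in Step 1. Every cut $i$ through $v$ is a hit, because $h_i/L\le r_i=g_i(v)\le g_i(z)+\tau$. No step $i\le k$ is a deep hit, because that would give $g_i(v)>r_i$. Hence $v$ is the intersection of $q$ hyperplanes taken from the first $G$ hits and the facets of $P_0$. There are at most $(G+I)^q$ such points. Summing over the net proves (5).

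*Step 4: Large values of $Z_i$.* A cut $i$ through $v\in\mathcal V_h$ satisfies $r_i=g_i(v)\le h$, so $Z_i\ge h_i/h$. Let $\mathcal E_L$ be the event that some near step has $Z_i\ge\max\{L,h_i/h\}$.

A near step has scale $h'=(4/3)^lh$ for some $l\ge0$. By Lemma 5 and the inequality $\rho_h^\circ\ge\rho_{h'}^\circ$, each such scale contains at most $\mu_y$ near steps. A union bound, conditioning each step on its past, gives
$$
\mathbb P(\mathcal E_L)\le\mu_y\sum_{l\ge0}\exp\bigl(2-\max\{L,(4/3)^{l-1}\}\bigr)\lesssim\mu_y\,e^{-L/2}. \tag{6}
$$

*Step 5: Assembly.* For $v\in\mathcal V_h\cap\Omega_y$, the largest $Z_i$ among the cuts through $v$ lies in $[L,2L)$ for some $L\in\{2,4,8,\dots\}$. Therefore
$$
|\mathcal V_h\cap\Omega_y|\le\sum_LN_{2L}\mathbf 1_{\mathcal E_L}.
$$
By the Cauchy–Schwarz inequality, (5) and (6),
$$
\bigl\|\,|\mathcal V_h\cap\Omega_y|\,\bigr\|_{L^n}\lesssim\sum_LL^{2q}\bigl(\mu_ye^{-L/2}\bigr)^{1/(2n)}\lesssim\mu_y .
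$$
Summing over $y$ and using (4) proves (3). ∎

**Remark 1 (Optimality).** Minimize $\Gamma(x)=x$ over the Euclidean unit ball, with $C=\mathbb R_+^q$. Let $u$ be a Euclidean unit vector whose coordinates are all at most $-1/(2\sqrt q)$. If $y$ is within $O(\varepsilon)$ of the upper image and $\langle u,y\rangle\ge1-O(\varepsilon)$, then $y$ is within $O(\sqrt\varepsilon)$ of $u$.

The vertex set of an $\varepsilon$-approximation of $A$ must contain such a point for each $u$. So must every feasible set whose convex hull, together with $C$, approximates the upper image within $\varepsilon$. Both sets therefore have $\Omega(\varepsilon^{-(q-1)/2})$ points. No method that obtains one solution per scalarization can improve the order in Theorem 6.

**Remark 2 (Rate per scalarization).** Let $e_N$ be the error at the last iteration completed with $N\ge|\operatorname{ext}P_0|$ scalarizations. Taking $n=3$ gives
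$$
\mathbb P(e_N>\varepsilon)=\mathbb P(T(\varepsilon)>N)\le\bigl(\Lambda\varepsilon^{-(q-1)/2}/N\bigr)^3 .
$$
Integration over $\varepsilon$ yields $\mathbb E\,e_N=O(N^{2/(1-q)})$.

**Remark 3 (Other selection rules).** A common variant scans the vertices in any order and cuts as soon as it finds one with $d(v)>\varepsilon$. Each scalarization then either produces a cut or occurs at a vertex with $d(v)\le\varepsilon$. Apart from the vertices of $P_0$, the latter belong to $\mathcal V_h$ for a scale with $\frac34h\le\varepsilon\le h$. By Step 1 and (3), this variant with random cuts also solves $O(\varepsilon^{-(q-1)/2})$ scalarizations in expectation.

The next theorem shows that Theorem 6 fails for exact cuts.

**Theorem 7 (Cost of exact cuts).** *Consider exact cuts with the farthest-vertex rule.*

1. *Under Assumption 1, $T(\varepsilon)\lesssim\varepsilon^{-(q-1)\lceil q/2\rceil/2}$ for $0<\varepsilon\le R$.*
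2. *For each $q\ge4$ there are $c,\varepsilon_0>0$ with the following property. For all $p\in(1,\infty)$ and $0<\varepsilon\le\varepsilon_0$, there is a polytope $X\subset[0,2]^q$ such that, with $\Gamma(x)=x$, $C=\mathbb R_+^q$ and the $\ell_p$ norm,*
$$
T(\varepsilon)\ge c\,\varepsilon^{-\theta(q)},\qquad\theta(q)=\max\Bigl\{q-2,\ \frac{\lfloor q^2/4\rfloor-1}2\Bigr\},
$$
*however ties are broken. After normalization, these instances satisfy Assumption 1 with $R$ and $I$ depending only on $q$.*

*Proof of (1).* Lemmas 4 and 5 give $k(\varepsilon)\lesssim\varepsilon^{-(q-1)/2}$. The vertices created at step $k$ are vertices of a polytope of dimension at most $q-1$ with at most $k+I$ facets. By the upper bound theorem [22], they number $O((k+I)^{\lfloor(q-1)/2\rfloor})$. Sum over $k$. ∎

Part (2) is proved in Section 6. For $q=4$, random cuts lower the exponent from at least $2$ to $3/2$. For $q=10$, they lower it from at least $12$ to $9/2$.

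## 5 Algorithm and Implementation

The algorithm uses none of the geometric objects in the analysis. It differs from [1, Algorithm 1] only in the right-hand side of the cut.

**Algorithm 1 (Norm minimization with random cuts).** Given $P_0$ and $\varepsilon$, repeat for $k=0,1,\dots$:

1. Solve the scalarization at each vertex of $P_k$ not seen before.
2. Select a vertex $v^k$ of $P_k$ with the largest distance $h_k$.
3. If $h_k\le\varepsilon$, return $P_k$ and $\mathcal X=\{x^v:v\in\operatorname{ext}P_k\}$.
4. Draw a standard exponential variable $E_k$, and set
$$
P_{k+1}=P_k\cap\Bigl\{y:\langle w^k,y-y^{v^k}\rangle\le\frac{h_k}{2+E_k}\Bigr\}.
$$

**Proposition 8 (Output and arithmetic cost).** *The output satisfies*
$$
A\subseteq P_k\subseteq A+\varepsilon B,\qquad\Gamma(X)+C\subseteq\operatorname{conv}\Gamma(\mathcal X)+C+\varepsilon B .
$$
*If $P_0$ is simple and its graph is given, then almost surely every $P_k$ is simple. The work outside the scalarizations then takes $O(\varepsilon^{-(q-1)/2}\log(1/\varepsilon))$ real arithmetic operations and random draws in expectation.*

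*Proof.* At termination every vertex $v$ is within $\varepsilon$ of $y^v\in A\cap(\Gamma(x^v)+C)$. The inclusions follow by convexity.

The offset has a continuous distribution, so almost surely the cutting hyperplane contains no vertex of $P_k$. Each new vertex then lies inside an edge of $P_k$ and on exactly $q$ facets.

The vertices to be removed induce a connected subgraph containing $v^k$. A graph search finds them, and the edges leaving them, in time proportional to their number. Two new vertices are adjacent exactly when they share $q-1$ facets, so a search tree on facet sets supplies the new edges. A priority queue maintains the farthest vertex.

Each vertex is inserted once and deleted at most once, at cost $O(\log(1/\varepsilon))$. Now apply Theorem 6. ∎

**Remark 4 (General convex bodies).** Theorem 6 uses only that $A$ is a convex body with a projection oracle. A vertex of a simple polytope lies on $2^q$ faces. So, if $P_0$ is a simplex, the expected number of distinct faces of all dimensions in the whole run is $O(\varepsilon^{-(q-1)/2})$. Applied in John position, this contains the existence theorem of [12].

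## 6 Worst-Case Instances

We now prove Theorem 7(2). The plan is to force many cuts through one point, and then perturb them so that they create many vertices. In this section $q\ge4$, the norm is $\ell_p$, cuts are exact, and all constants depend only on $q$.

### 6.1 Test Problems

Let $\sigma(y)=y_1+\dots+y_q$ and $P_0=\{y\ge0:\sigma(y)\le3\}$. A *family* $\mathcal F$ is a compact set of linear forms with all coefficients in $(-\frac12,\frac12)$. Put
$$
H_\phi=\{y:\sigma(y)-\phi(y)\ge1\},\qquad A(\mathcal F)=P_0\cap\bigcap_{\phi\in\mathcal F}H_\phi .
$$
We call $\phi$ *active* at $y$ if $y\in\operatorname{bd}H_\phi$.

Take $X=A(\mathcal F)\cap\{\sigma\le2\}$, $\Gamma(x)=x$ and $C=\mathbb R_+^q$. Then $A(\mathcal F)$ is the slice of the upper image by $\{\sigma\le3\}$. Each objective has minimum $0$, so $P_0$ is the usual initial polytope. Since $A(\mathcal F)$ contains $\{y\ge0:2\le\sigma(y)\le3\}$, the last assertion of Theorem 7(2) holds.

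**Lemma 9 (Projections).** *Let $y$ be the projection of $v\in P_0\setminus A(\mathcal F)$ onto $A(\mathcal F)$. Then $y$ has positive coordinates, $\sigma(y)<2$, and*
$$
\sigma(y)-\phi(y)\ge1+d(v)/2\qquad\text{whenever }\phi\in\mathcal F\text{ and }v\in H_\phi .
$$
*If exactly one form $\phi$ is active at $y$, then the cut generated by $v$ is $H_\phi$.*

*Proof.* First let $y$ be the projection of $v$ onto $\bigcap_\phi H_\phi$. The inner normal cone of this set at $y$ is generated by the active forms $\sigma-\phi$, whose coefficients are positive. The gradient of the norm at $y-v$ belongs to this cone and has the same signs as $y-v$. Hence $y-v$ has positive coordinates.

Some form is active at $y$, which gives $\sigma(y)<2$. So $y\in\operatorname{int}P_0$, and $y$ is also the projection onto $A(\mathcal F)$. The description of the normal cone gives the last assertion. Finally, $(\sigma-\phi)(y-v)\ge\frac12\|y-v\|_1\ge d(v)/2$. ∎

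We next define a model family. Let $J$ consist of $q-2$ and the positive numbers among $q-3,q-5,\dots$. Then
$$
\sum_{j\in J}j=q-2+\lfloor(q-2)^2/4\rfloor=\lfloor q^2/4\rfloor-1 . \tag{7}
$$
Write $y_0=y_1+\dots+y_{q-2}$. Put $\sigma_j=y_0$ for $j<q-2$, and $\sigma_{q-2}=y_0+y_{q-1}$.

The model family $\mathcal F^0$ consists of the zero form and, for each $j\in J$, the forms of *class $j$*:
$$
\phi_{j,t}(y)=\tfrac1{10}\Bigl(2\sum_{i=1}^jt_iy_i+4y_j-(3+|t|^2)\,\sigma_j(y)\Bigr),\qquad t\in\mathbb R_+^j,\quad\sum_it_i\le1 .
$$
Here $|\cdot|$ is the Euclidean norm. For $y\ge0$ with $\sigma_j(y)>0$, set $\bar y=(y_1,\dots,y_j)/\sigma_j(y)$. Then
$$
\phi_{j,t}(y)=\tfrac1{10}\sigma_j(y)\bigl(|\bar y|^2+4\bar y_j-3-|t-\bar y|^2\bigr). \tag{8}
$$
So $\phi_{j,t}(y)>0$ forces $y_j>y_0/2$. In particular, at each $y\ge0$, at most one class contains a form with positive value.

**Lemma 10 (Runs on the model).** *In every run on $A(\mathcal F^0)$, the first cut is $H_0$, and exactly one form is active at the projection of each selected vertex. Moreover, for $j\in J$ and sufficiently small $h>0$:*

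1. *at most $O(h^{-j/2})$ cuts of class $j$ are made while the error is at least $h$;*
2. *once the error is at most $h$, at least $\Omega(h^{-j/2})$ cuts of class $j$ have been made.*

*Proof.* The only vertex of $P_0$ outside $A(\mathcal F^0)$ is $0$. Its projection onto $H_0$ is $(1/q,\dots,1/q)$, at distance at least $1/q$. By (8), all forms $\phi_{j,t}$ are negative there. So the first cut is $H_0$.

At each later projection $y$, Lemma 9 gives $\sigma(y)>1$. An active form is then positive at $y$, and it maximizes $\phi(y)$ over the family. Its class $j$ is therefore unique, and (8) shows that $t=\bar y$.

If $\phi_{j,t'}$ is an earlier cut of the same class, Lemma 9 and (8) give
$$
d(v)/2\le\phi_{j,t}(y)-\phi_{j,t'}(y)\le\tfrac15|t-t'|^2 .
$$
The parameters of the cuts in (1) are thus $\sqrt h$-separated in a $j$-dimensional simplex. This proves (1).

For (2), take a parameter $t$ with $t_j\ge\frac34$, and let $z=(t,1-\sum_it_i,0,\dots,0)$. Then $\sigma(z)=\sigma_j(z)=1$ and $\phi_{j,t}(z)>\frac1{20}$. Let $\phi$ maximize $\phi(z)$ among the cuts made so far. These include $H_0$, so $\phi(z)\ge0$.

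The point $y=z/(1-\phi(z))$ lies in the current polytope, and hence within $h$ of $H_{\phi_{j,t}}$. Thus $(\sigma-\phi_{j,t})(y)\ge1-2qh$, which gives $\phi_{j,t}(z)-\phi(z)\le2qh$. For small $h$ this forces $\phi(z)>0$. So $\phi=\phi_{j,t'}$ with $|t-t'|^2\le20qh$. The parameters $t$ considered fill a set of positive $j$-dimensional volume, and (2) follows. ∎

### 6.2 Setup

The farthest-vertex rule is discontinuous, so we must check that a run survives perturbation. Fix $\varepsilon$, and index the forms of a family as $(\phi_a)$. For a sequence $\mathbf a$ of indices, let $P(\mathbf a)$ be the intersection of $P_0$ with the corresponding halfspaces.

We define the set $\mathcal W(\mathcal F)$ of *words* recursively. The empty sequence is a word. Suppose that $\mathbf a$ is a word, that $v$ is a farthest vertex of $P(\mathbf a)$ with $d(v)\ge\varepsilon$, and that $\phi_a$ is active at $y^v$. Then $\mathbf aa$ is a word.

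The family is *regular* if exactly one index is active in each such situation. By Lemma 9, no word repeats an index.

**Lemma 11 (Stability).** *Let $\mathcal F$ be finite and regular. Every sufficiently small perturbation $\mathcal F'$ of its forms is regular and satisfies $\mathcal W(\mathcal F')\subseteq\mathcal W(\mathcal F)$.*

*Proof.* Fix $\mathbf a\in\mathcal W(\mathcal F)$, and let $\mathcal F^\nu\to\mathcal F$. The slices and the polytopes $P^\nu(\mathbf a)$ converge in the Hausdorff metric. Let $v^\nu$ be farthest vertices of $P^\nu(\mathbf a)$ at distance at least $\varepsilon$. Along a subsequence, they converge to a farthest point $v$ of $P(\mathbf a)$ with $d(v)\ge\varepsilon$. Their projections converge to $y^v$.

Write $v=\sum_i\lambda_iv_i$ with vertices $v_i$ and positive weights. By convexity of $d$, every $v_i$ is farthest. Uniqueness of the projection then gives $y^v=\sum_i\lambda_iy^{v_i}$.

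A form active at $y^v$ is therefore active at every $y^{v_i}$. By regularity there is only one such index $a$, and $\mathbf aa\in\mathcal W(\mathcal F)$. For large $\nu$, this is also the only active index at the projection of $v^\nu$. Since there are finitely many words, induction on their length proves the lemma. ∎

**Lemma 12 (A forced run).** *For small $\varepsilon$, there are a finite family $\mathcal F$ and a sequence $\mathbf b$ of distinct indices with the following properties. The family consists of $\phi_0=0$ and forms assigned to classes $j\in J$. The sequence starts with $0$ and is divided into an early part and a late part.*

1. *Forms of class $j<q-2$ are linear combinations of $y_0,\dots,y_j$. Their coefficient vectors $n_a\in\mathbb R^2$ with respect to $(y_{j-1},y_j)$ are nonzero and have distinct directions within the class. Forms of class $q-2$ do not involve $y_q$ and have a negative coefficient of $y_{q-1}$.*
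2. *The early part contains $\Omega(\varepsilon^{-j/2})$ indices of each class $j$. The late part contains $\Omega(\varepsilon^{-(q-2)/2})$ indices of class $q-2$.*
3. *For each $a$ in $\mathbf b$, there is a point with positive coordinates at which $\phi_a$ is strictly larger than all other forms.*
4. *For every sufficiently small perturbation of $\mathcal F$, every run with tolerance $\varepsilon$ begins with the cuts indexed by $\mathbf b$, in that order.*

*Proof.* *Step 1: A finite family.* By Lemma 10, $\mathcal F^0$ is regular and its words have bounded length. Each word has finitely many extensions, so $\mathcal W(\mathcal F^0)$ is finite. Let $\mathcal F^1$ consist of the forms occurring in these words. Write $e(\mathbf a)=\delta_H(P(\mathbf a),A(\mathcal F^0))$.

Passing from $\mathcal F^0$ to $\mathcal F^1$ enlarges the slice, so no distance increases. If $\mathbf a$ is a word with $e(\mathbf a)\ge\varepsilon$, then the cut of each farthest vertex of $P(\mathbf a)$ is retained. These vertices therefore keep their distances and projections. It follows that $\mathcal F^1$ is regular and has the same words. Its error at $\mathbf a$ equals $e(\mathbf a)$ whenever $e(\mathbf a)\ge\varepsilon$.

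We keep all later perturbations so small that the error at each word of $\mathcal F^1$ changes by less than $\varepsilon$ in total. A first generic perturbation within the classes gives (1), and Lemma 11 preserves regularity.

*Step 2: Removing ties.* Suppose that $\mathbf aa$ and $\mathbf aa'$ are words with $a\ne a'$. Then $\mathbf a$ is nonempty and $a'\ne0$. Let $d$ be the error at $\mathbf a$.

Replace $\phi_{a'}$ by $\phi_{a'}-\tau y_0$ for a small $\tau>0$. This preserves (1) and the polytope $P(\mathbf a)$, and it enlarges the slice. The error at $\mathbf a$ remains $d$, because some vertex is at distance $d$ from $H_{\phi_a}$.

The old projections of vertices outside the slice have positive coordinates. They therefore lie in the interior of the new halfspace with index $a'$. So every vertex of $P(\mathbf a)$ is at distance less than $d$ from that halfspace, and $\mathbf aa'$ is no longer a word.

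By Lemma 11, no new words appear. After finitely many such changes we obtain a regular family $\mathcal F$ whose words are the prefixes of a single word $\mathbf a^*$.

*Step 3: Length of the run.* Consider a run on $\mathcal F$ or on a small perturbation of it. By Lemmas 9 and 11, the run follows a prefix $\mathbf a$ of $\mathbf a^*$ and stops with error at most $\varepsilon$. Step 1 then gives $e(\mathbf a)\le2\varepsilon$.

Let $\mathbf b$ be the shortest prefix of $\mathbf a^*$ with $e(\mathbf b)\le2\varepsilon$. This gives (4). Property (3) holds at the projections in the run on $\mathcal F$.

Let the early part be the shortest prefix with $e\le M\varepsilon$, where $M>2$ is a constant. By Lemma 10, it contains $\Theta((M\varepsilon)^{-j/2})$ indices of class $j$, while $\mathbf b$ contains $\Omega(\varepsilon^{-j/2})$. Choosing $M$ large in terms of $q$ gives (2). ∎

### 6.3 Results

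*Proof of Theorem 7(2).* Take $\mathcal F$ and $\mathbf b$ from Lemma 12. No form involves $y_q$, so we regard the forms as functions on $\mathbb R^{q-1}$. For indices in $\mathbf b$ we will choose offsets $b_a$, with $b_0=0$, and put $f_a=\phi_a+b_a$.

Let $S$ be a set of indices from $\mathbf b$, and let $a$ be its last member. Call $S$ *realized* if there is $x\in\mathbb R^{q-1}$ with positive coordinates such that, among the indices $c$ up to and including $a$, the maximum of $f_c(x)$ is attained exactly on $S$.

*Step 1: Classes below $q-2$.* Use $y_0,\dots,y_{q-3}$ as coordinates on $\mathbb R^{q-2}$. A *tuple* consists of one index of $\mathbf b$ from each class $j<q-2$. We choose offsets so that every tuple has a point $\xi\in\mathbb R^{q-2}$ at which its own functions vanish and all other functions of these classes are negative.

Treat the classes in increasing order. If the smallest class is $2$, set $y_0=0$. When class $j$ is reached, the coordinates $y_0,\dots,y_{j-2}$ have been fixed for each of finitely many partial tuples. The lower classes do not involve $(y_{j-1},y_j)$.

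Put $b_a=-\varrho|n_a|$ throughout class $j$, with $\varrho$ large. To extend a partial tuple by $a$, choose $(y_{j-1},y_j)$ parallel to $n_a$ so that $f_a=0$. This vector equals $\varrho\,n_a/|n_a|$ plus a term independent of $\varrho$. For another index $c$ of the same class, $f_c$ equals
$$
\varrho\Bigl(\frac{\langle n_c,n_a\rangle}{|n_a|}-|n_c|\Bigr)
$$
plus a term independent of $\varrho$. The directions are distinct, so $f_c<0$ for large $\varrho$. This completes the induction.

Finally, translate all the points $\xi$ by one vector so that their original coordinates $y_1,\dots,y_{q-2}$ are positive, and adjust the offsets accordingly.

*Step 2: Class $q-2$.* Choose the offsets of this class in the order of $\mathbf b$. When $a$ is reached, both of the following hold for all sufficiently large $b_a$.

- For each tuple, with point $\xi$, solve $f_a(\xi,y_{q-1})=0$ for $y_{q-1}$. The solution tends to $+\infty$ with $b_a$, so all earlier functions of class $q-2$ are negative there. The lower classes do not involve $y_{q-1}$. Hence, if the tuple precedes $a$, then the tuple together with $0$ and $a$ is realized.
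- For each earlier index $a'$ of class $q-2$, take a positive $x$ at which $\phi_{a'}$ is strictly largest, by Lemma 12(3). The functions $f_a$ and $f_{a'}$ agree at $\varrho x$, where $\varrho=(b_a-b_{a'})/(\phi_{a'}(x)-\phi_a(x))$. As $b_a\to\infty$ we have $\varrho\to\infty$, so all other earlier functions are smaller there. Hence $\{a',a\}$ is realized.

Take $a$ from the late part and the other indices from the early part. By Lemma 12(2) and (7), the first construction gives $\Omega(\varepsilon^{-(\lfloor q^2/4\rfloor-1)/2})$ realized sets. The second gives $\Omega(\varepsilon^{-(q-2)})$.

In each of these sets the forms $\phi_c$ are affinely independent. For the pairs this holds because the forms are distinct. For the other sets it follows from the triangular structure in Lemma 12(1).

*Step 3: Counting vertices.* For $a$ in $\mathbf b$, replace $\phi_a$ by $\phi'_a=\phi_a+\eta b_ay_q$, where $\eta>0$ is small.

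Let $S$ be one of the sets above, with last index $a$ and point $x$. At $y=r(\eta x,1)$ we have $\phi'_c(y)=r\eta f_c(x)$. Choose $r>0$ so that $\sigma(y)-\phi'_a(y)=1$. Then $y\in\operatorname{int}P_0$. It satisfies all cuts up to and including $a$, with equality exactly for those in $S$.

The normals $\sigma-\phi'_c$, $c\in S$, are linearly independent. Indeed, evaluating a linear dependence at $y$ shows that its coefficients sum to zero, which contradicts affine independence. Hence a point with these properties persists under every sufficiently small further perturbation.

Choose such a perturbation for which no $q+1$ cutting hyperplanes have a common point. Keep the total change small enough for Lemma 12(4). The resulting finite family defines $X$.

Every run on this instance begins with $\mathbf b$. Immediately after cut $a$, the set $S$ defines a nonempty face of the current polytope. Some vertex therefore lies on all hyperplanes indexed by $S$. A point lies on at most $q$ cutting hyperplanes, so it serves at most $2^q$ sets. The run thus creates $\Omega(\varepsilon^{-\theta(q)})$ distinct vertices. ∎

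### 6.4 Discussion

Theorem 7(2) is a worst-case statement in exact arithmetic. Its instances depend on $\varepsilon$ and $p$, and the vertices counted lie very close together. It does not predict typical running times.

The construction uses cuts that are well separated where they touch $A$ but nearly concurrent elsewhere. Packing arguments for the number of cuts do not detect this. With random offsets, each cut passing close to a fixed point of the net has a constant conditional probability of removing all vertices assigned to that point, so large clusters rarely form.

## 7 Conclusion

The original norm-minimization algorithm makes an optimal number of cuts, but the worst-case exponent of its number of scalarizations is quadratic in $q$. Random offsets reduce that exponent to the optimal value $(q-1)/2$ in every norm. They preserve the accuracy guarantee and make vertex enumeration nearly linear in the worst-case output size.

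We leave the following questions open.

1. What is the exact worst-case exponent for exact cuts? The bounds in Theorem 7 differ asymptotically by a factor of two, and they do not decide whether exact cuts are optimal for $q=3$.
2. Can a deterministic rule for the offsets match Theorem 6?
3. Can the constant in Theorem 6 be made independent of the inradius of $A$, when accuracy is measured relative to the diameter of $P_0$?

## References

[1] M. Alshahrani, "Convergence rates for $\ell_p$ norm minimization in convex vector optimization," arXiv:2605.14324, 2026.

[2] M. Alshahrani, "Adaptive metrics for norm-minimization-based outer approximation in convex vector optimization," arXiv:2605.14320, 2026.

[3] M. Alshahrani, "On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization," arXiv:2606.05617, 2026.

[4] Ç. Ararat, F. Ulus, and M. Umer, "A norm minimization-based convex vector optimization algorithm," *J. Optim. Theory Appl.*, vol. 194, 2022.

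[5] Ç. Ararat, F. Ulus, and M. Umer, "Convergence analysis of a norm minimization-based convex vector optimization algorithm," *SIAM J. Optim.*, vol. 34, 2024.

[6] H. P. Benson, "An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem," *J. Global Optim.*, vol. 13, 1998.

[7] A. Löhne, B. Rudloff, and F. Ulus, "Primal and dual approximation algorithms for convex vector optimization problems," *J. Global Optim.*, vol. 60, 2014.

[8] D. Dörfler, A. Löhne, C. Schneider, and B. Weißing, "A Benson-type algorithm for bounded convex vector optimization problems with vertex selection," *Optim. Methods Softw.*, vol. 37, 2022.

[9] A. V. Lotov, V. A. Bushenkov, and G. K. Kamenev, *Interactive Decision Maps*. Springer, 2004.

[10] R. V. Efremov and G. K. Kamenev, "Optimal growth order of the number of vertices and facets in the class of Hausdorff methods for polyhedral approximation of convex bodies," *Comput. Math. Math. Phys.*, vol. 51, 2011.

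[11] S. Arya, G. D. da Fonseca, and D. M. Mount, "On the combinatorial complexity of approximating polytopes," *Discrete Comput. Geom.*, vol. 58, 2017.

[12] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," *ACM Trans. Algorithms*, vol. 18, 2022.

[13] O. Devillers, M. Glisse, and X. Goaoc, "Complexity analysis of random geometric structures made simpler," in *Proc. SoCG*, 2013.

[14] J. A. Kelner and D. A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming," in *Proc. STOC*, 2006.

[15] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[17] G. Garrigós and C. Nana, "Hilbert-type inequalities in homogeneous cones," 2020.

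[18] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, vol. 223, 1999.

[19] D. Bremner, "Incremental convex hull algorithms are not output sensitive," *Discrete Comput. Geom.*, vol. 21, 1999.

[20] J. Erickson, "Dense point sets have sparse Delaunay triangulations," *Discrete Comput. Geom.*, vol. 33, 2005.

[21] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2013.

[22] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.
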